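# Differential approximation results for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the minimum and maximum quadratic assignment problems on two arbitrary rational $n\times n$ matrices are approximable, in deterministic polynomial time, within differential ratio $\Omega(1/\sqrt n)$. For Lawler's more general form of the problem, the same algorithm achieves ratio $\Omega(1/d)$ when the graph of interacting positions is $d$-degenerate. For this form, the order $1/d$ is optimal unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Constant differential approximability therefore extends from the traveling salesman problem to all quadratic assignment problems of bounded degeneracy. We also show that ratio $n^{-1/2+\epsilon}$ for two matrices would allow one to detect a polynomially small correlation between two random graphs. Finally, we give explicit constant ratios for the minimum latency problem and for the time-dependent and quadratic traveling salesman problems.

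## 1 Introduction

Given $n$ positions and $n$ locations, the quadratic assignment problem asks for a bijection $\pi$ from positions to locations that minimizes (min_QAP) or maximizes (max_QAP)

$$f(\pi)=\sum_i \ell(i,\pi i)+\sum_{i\neq j}c(i,j,\pi i,\pi j).$$

The coefficients are rationals of either sign. This is the *general form*, due to Lawler [12]. In the classical *matrix form* of Koopmans and Beckmann [10], $c(i,j,p,q)=A_{ij}B_{pq}$ for two matrices $A$ and $B$. When $A$ is the adjacency matrix of a cycle, one obtains the traveling salesman problem (TSP).

Let $\beta$ and $\omega$ be the best and the worst values of an instance, and call $R=|\omega-\beta|$ its *range*. The *standard ratio* of a solution $\pi$ is $f(\pi)/\beta$. Its *differential ratio* [6] is $|\omega-f(\pi)|/R$, taken to be 1 if $R=0$. No constant standard ratio is achievable for min_QAP unless $\mathbf P=\mathbf{NP}$ [19]. The differential ratio is invariant under $f\mapsto -f$, so it treats min_QAP and max_QAP alike.

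Monnot, Paschos and Toulouse [16] stress the particular difficulty of TSP under this measure: the worst solution is as hard to compute as the best one. They obtain ratio $3/4$ for distances 1 and 2 by constructing a bad tour alongside a good one. For arbitrary symmetric distances, ratios $2/3$, $3/4-O(1/n)$ and $3/4$ are proved in [9], [8] and [1], respectively. These arguments patch cycles and paths, and they leave open how far the phenomenon extends beyond tours.

Much less is known for QAP. In matrix form, Barvinok's moment method [3] approximates $\max|f|$ within a factor linear in $n$. Applied to $f$ minus its mean, it leads to a differential ratio of order $1/n$, and we know of no better earlier bound. For max_QAP with *nonnegative* matrices, Nagarajan and Sviridenko [17] obtain standard ratio $\Omega(1/(\sqrt n\log^2 n))$, and Makarychev, Manokaran and Sviridenko [14] obtain $\Omega(1/\sqrt n)$. Such guarantees do not imply differential ones: adding a large constant to $B$ makes every solution nearly optimal in the standard sense.

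We give a single deterministic polynomial algorithm with the following differential ratios (theorem 2).

- It achieves $\Omega(1/\sqrt n)$ on every instance in matrix form. No sign, symmetry or metric condition is needed. This implies the standard bound of [14], up to a constant factor.
- It achieves $\Omega(1/d)$ on every instance in general form whose interacting positions form a $d$-degenerate graph. This covers, for example, the search for a cheapest spanning copy of a given tree or planar graph in an edge-weighted complete graph.

For the general form, the second bound is optimal up to a constant unless $\mathbf{NP}\subseteq\mathbf{BPP}$ (theorem 3). For the exponent $1/2$ in the first bound, we give only average-case evidence of optimality (proposition 1). Section 4 treats costs involving more than two positions, when each position interacts with boundedly many others. We have not optimized constants or running times, and we do not improve the ratio for TSP itself.

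Several ingredients come from earlier work. Families of disjoint transpositions are used by Bollobás and Scott [5] to bound the relative discrepancy of two graphs. Star packings are used for max_QAP in [17]. Placing one side at random and the other optimally, and separating about $\sqrt n$ heavy edges per vertex, are ideas of [14]. Those two algorithms rely on the absence of cancellation between terms. We control cancellation by a reduction to a problem with freely chosen signs (theorem 1) and by an inequality for matrices of low rank (lemma 8).

We use the following terminology. The *position graph* of an instance joins $i$ and $j$ when $c(i,j,\cdot,\cdot)$ or $c(j,i,\cdot,\cdot)$ is not identically zero. The *location graph* is defined likewise on locations. A graph is *$d$-degenerate* if each of its subgraphs has a vertex of degree at most $d$. Its edges can then be oriented with all out-degrees at most $d$. An instance has *rank at most $r$* if $c(i,j,p,q)=\sum_{t=1}^r A^t_{ij}B^t_{pq}$ for some matrices $A^t,B^t$. The matrix form is the case $r=1$.

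In sections 2 and 3 we assume $n\geqslant10$, since smaller instances can be solved by enumeration. We denote by $N$ the least power of 4 with $N\geqslant n$, so that $\sqrt N$ is an integer and $N<4n$.

## 2 A reduction for the differential approximation of QAP

The *spread* of a list of solutions is the difference between the largest and the smallest of their values. As in [16], a bad solution will certify the quality of a good one.

**Lemma 1.** *If a list has spread at least $\delta R$, then its best member has differential ratio at least $\delta$.*

**Proof.** The value of the best member is at least as far from $\omega$ as from the value of any other member. ∎

### 2.1 Separating the linear part

Set $s(i,j,p,q)=c(i,j,p,q)+c(j,i,q,p)$. The quadratic part of $f$ is then $\frac12\sum_{i\ne j}s(i,j,\pi i,\pi j)$.

A *couple* is an ordered pair of distinct positions, or of distinct locations. For disjoint couples of positions $u=(i_0,i_1)$, $v=(j_0,j_1)$ and disjoint couples of locations $g=(p_0,p_1)$, $h=(q_0,q_1)$, define

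$$b(u,v,g,h)=\sum_{e\in\{0,1\}^4}(-1)^{e_1+e_2+e_3+e_4}\,s(i_{e_1},j_{e_2},p_{e_3},q_{e_4}).\tag{1}$$

Note that $b(u,v,g,h)=b(v,u,h,g)$. Let $b_{\max}$ be the largest value of $|b|$.

For $i\neq j$ and $p\ne q$, let $w(i,j,p,q)$ be the mean of
$$\bigl|b\bigl((i,i'),(j,j'),(p,p'),(q,q')\bigr)\bigr|$$
over the $((n-2)(n-3))^2$ choices of $i',j',p',q'$ for which it is defined. Set $W(\pi)=\sum_{i\ne j}w(i,j,\pi i,\pi j)$.

**Lemma 2.** *One can compute in polynomial time a function $L(\pi)=\sum_i\ell'(i,\pi i)$ such that, for every $\pi$,*
$$|f(\pi)-L(\pi)|\leqslant \tfrac12W(\pi)+3b_{\max}.$$

**Proof.** Consider the Euclidean space of arrays $a=(a_{ij})_{i\neq j}$. Let $V$ be the subspace of arrays of the form $a_{ij}=y_i+z_j$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. The space $V^\perp$ consists of the arrays whose row and column sums all vanish. Let $\tau$ denote transposition of arrays. Define $(Ta)_{ij}$ as the mean of
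$$a_{ij}-a_{i'j}-a_{ij'}+a_{i'j'}$$
over distinct $i',j'\notin\{i,j\}$.

The operator $T$ vanishes on $V$. For $a\in V^\perp$, with $i',j'$ ranging outside $\{i,j\}$, we have
$$\sum_{i'}a_{i'j}=\sum_{j'}a_{ij'}=-a_{ij},\qquad \sum_{i'\ne j'}a_{i'j'}=a_{ij}+a_{ji}.$$
Hence $T=(\kappa+\mu\tau)\Pi$, where $\mu=1/((n-2)(n-3))$ and $\kappa=n/(n-2)+\mu$. Multiplying by $\kappa-\mu\tau$ and using $\kappa^2-\mu^2\geqslant\kappa\geqslant1$, we get

$$\Pi=(\theta-\theta'\tau)T\quad\text{with }0<\theta\leqslant1,\quad 0<\theta'\leqslant\mu.\tag{2}$$

Let $s^\circ=(\Pi\otimes\Pi)s$, where the first factor acts on $(i,j)$ and the second on $(p,q)$. By (1), each entry of $(T\otimes T)s$ is bounded in absolute value by the corresponding entry of $w$, and hence by $b_{\max}$. So (2) gives
$$|s^\circ(i,j,p,q)|\leqslant w(i,j,p,q)+(2\mu+\mu^2)b_{\max}.$$
Define $L(\pi)=f(\pi)-\frac12\sum_{i\neq j}s^\circ(i,j,\pi i,\pi j)$. Since $2\mu+\mu^2\leqslant 3\mu$ and $n(n-1)\mu\leqslant2$, the claimed inequality holds.

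It remains to check the form of $L$. We have
$$s-s^\circ=((1-\Pi)\otimes1)s+(\Pi\otimes(1-\Pi))s.$$
This is a sum of four arrays, each independent of one of the four indices, and they can be computed by rational linear algebra. An array $a(i,p,q)$ independent of $j$ contributes
$$\sum_{i\ne j}a(i,\pi i,\pi j)=\sum_i\sum_{q\ne\pi i}a(i,\pi i,q).$$
An array $a(i,j,p)$ independent of $q$ contributes $\sum_i\sum_{j\neq i}a(i,j,\pi i)$. Both have the required form, and the other two cases are symmetric. ∎

### 2.2 Frames

Evaluate a uniformly random polynomial of degree at most 3 over the field $\mathbb F_N$, and keep two bits of each value. This gives a sample space of size $N^4$ for 4-wise independent uniform colors in $\{1,2,3,4\}$ on up to $N$ points. Keeping one bit gives 4-wise independent uniform signs.

For such a coloring $\chi$ of the positions, and for $z_1,z_2\in\mathbb Z_n$, let

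$$\begin{aligned}I&=\{(i,i'):\ i+i'\equiv z_1,\ \chi(i)=1,\ \chi(i')=2\},\\ J&=\{(j,j'):\ j+j'\equiv z_2,\ \chi(j)=3,\ \chi(j')=4\}.\end{aligned}$$

The couples of $I\cup J$ are pairwise disjoint. If $\chi,z_1,z_2$ are chosen independently and uniformly, then for all distinct $i,i',j,j'$,

$$\Pr[(i,i')\in I,\ (j,j')\in J]=\frac1{256n^2}.\tag{3}$$

Construct sets $P,Q$ of couples of locations in the same way. A *frame* is any quadruple $\mathcal F=(I,J,P,Q)$ so obtained, or its *mirror* $(J,I,Q,P)$. There are polynomially many frames.

We pad each of the four sets to size $N$ with dummy elements, and put $b=0$ whenever one of its arguments is a dummy. From now on, $\varphi:I\to P$ and $\psi:J\to Q$ denote bijections. Define

$$U(\mathcal F)=\max_{\varphi,\psi}\sum_{u\in I}\sum_{v\in J}|b(u,v,\varphi u,\psi v)|,\qquad U^*=\max_{\mathcal F}U(\mathcal F).$$

**Theorem 1.** *One can compute in polynomial time two solutions $\pi^+,\pi^-$ such that*
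$$R\leqslant f(\pi^+)-f(\pi^-)+2^{20}U^*.$$

**Proof.** Fix a solution $\pi$, and draw $(I,J)$ and $(P,Q)$ independently. Send each $(i,i')\in I$ to the couple of $P$ whose first entry is $\pi i$, if there is one. Do the same from $J$ to $Q$. These partial injections extend to bijections, so (3) yields
$$U^*\geqslant\left(\frac{(n-2)(n-3)}{256n^2}\right)^2W(\pi)\geqslant2^{-18}W(\pi).$$
By (3) again, every coefficient $b(u,v,g,h)$ occurs in some frame, so $b_{\max}\leqslant U^*$. Lemma 2 now gives $|f-L|\leqslant2^{18}U^*$ on all solutions.

Let $\pi^+$ maximize $L$ and let $\pi^-$ minimize it. These are linear assignment problems. Then $\max f\leqslant f(\pi^+)+2^{19}U^*$ and $\min f\geqslant f(\pi^-)-2^{19}U^*$. ∎

The next lemma leads back from a frame to the original instance.

**Lemma 3.** *Given a frame, bijections $\varphi,\psi$ and signs $x\in\{\pm1\}^I$, $y\in\{\pm1\}^J$, one can construct four solutions whose spread is at least*
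$$\frac12\sum_{u,v}x_uy_v\,b(u,v,\varphi u,\psi v).$$

**Proof.** A couple $(i_0,i_1)$ can be placed on a couple $(p_0,p_1)$ in two states. In state $+1$ we map $i_0\mapsto p_0$ and $i_1\mapsto p_1$. In state $-1$ the two locations are exchanged.

Call $u\in I$ active if neither $u$ nor $\varphi u$ is a dummy, and likewise for $v\in J$. For $\xi,\eta\in\{\pm1\}$, let $\pi_{\xi\eta}$ place each active $u$ on $\varphi u$ in state $\xi x_u$, and each active $v$ on $\psi v$ in state $\eta y_v$. The remaining positions receive the remaining locations, identically in the four solutions.

In the sum $\sum_{\xi,\eta}\xi\eta f(\pi_{\xi\eta})$, every term of $f$ that is independent of $\xi$ or of $\eta$ cancels. The only terms left join a position of an active $u$ to a position of an active $v$. By (1), those belonging to $(u,v)$ add up to $x_uy_vb(u,v,\varphi u,\psi v)$. Finally, the alternating sum is a sum of two differences of values, so it is at most twice the spread. ∎

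## 3 Approximating min_QAP and max_QAP

By theorem 1, it suffices to produce a list whose spread is comparable to $U(\mathcal F)$ for every frame $\mathcal F$.

Once $\varphi$ and $x$ are fixed, the best choice of $\psi$ and $y$ in lemma 3 is given by a linear assignment. We call it the *best response*. Its value is

$$\mathrm{br}(\varphi,x)=\max_\psi\sum_{v\in J}\Bigl|\sum_{u\in I}x_u\,b(u,v,\varphi u,\psi v)\Bigr|.$$

Thus only $\varphi$ and $x$ have to be chosen.

### 3.1 Packing stars

Define the *star value* of a bijection $\varphi$, and of a frame, by

$$\mathrm{st}(\varphi)=\max_\psi\sum_{v\in J}\max_{u\in I}|b(u,v,\varphi u,\psi v)|,\qquad \mathrm{st}(\mathcal F)=\max_\varphi \mathrm{st}(\varphi).$$

A *star* $(u,g,M)$ consists of $u\in I$, $g\in P$ and a matching $M\subseteq J\times Q$. An edge $(v,h)$ of this star has *weight* $|b(u,v,g,h)|$.

The following procedure maintains prices $\alpha$ on the elements of $P$, $J$ and $Q$. The *reduced weight* of an edge $(v,h)$ is its weight minus the current value of $\alpha_v+\alpha_h$. The handling of edges follows the local-ratio algorithm for matchings of [18].

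```
BEGIN (*STARS*)
   set all prices to 0;
   FOR each u in I DO
      FOR each g in P DO
         find a star (u,g,M_g) of maximum total reduced weight γ_g,
            using only edges of positive reduced weight;
      OD
      IF some g satisfies γ_g > 2α_g THEN
         choose such a g with γ_g maximum;
         record the star (u,g,M_g), with gain γ_g;
         α_g ← γ_g;
         add the reduced weight of each (v,h) in M_g to α_v and to α_h;
      FI
   OD
   for each g, keep only the last star recorded at g, if any;
   OUTPUT a bijection φ with φ(u) = g for every kept star (u,g,M);
END (*STARS*)
```

The procedure solves $N^2$ maximum-weight matching problems. After denominators are cleared, all prices are integers between 0 and $Nb_{\max}$, so the running time is polynomial.

**Lemma 4.** *The output of* `STARS` *satisfies $\mathrm{st}(\varphi)\geqslant\mathrm{st}(\mathcal F)/8$.*

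**Proof.** Prices never decrease. In this proof, $\alpha$ denotes their final values. Let $\gamma(u)$ be the gain recorded for $u$, or 0 if there is none. Let $\Lambda=\sum_{g\in P}\alpha_g$, which is the total gain of the kept stars. Successive gains recorded at the same $g$ more than double. Therefore
$$\sum_u\gamma(u)\leqslant2\Lambda,\qquad\sum_{v\in J}\alpha_v+\sum_{h\in Q}\alpha_h=2\sum_u\gamma(u)\leqslant4\Lambda.$$

Let $\varphi^*,\psi^*$ attain $\mathrm{st}(\mathcal F)$. Give each edge $(v,\psi^*v)$ to an element $u$ attaining the inner maximum. This defines stars $(u,\varphi^*u,M^*_u)$ of total weight $\mathrm{st}(\mathcal F)$. When $u$ is processed, the reduced weight of its star is at most $\max\{\gamma(u),2\alpha_{\varphi^*u}\}$. Its weight is thus at most
$$\gamma(u)+2\alpha_{\varphi^*u}+\sum_{(v,h)\in M^*_u}(\alpha_v+\alpha_h).$$
Summing over $u$ gives $\mathrm{st}(\mathcal F)\leqslant8\Lambda$.

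Now scan the kept stars in reverse order of recording. Select each of their edges that is disjoint from the edges already selected. An unselected edge of a kept star meets a selected edge of a later star.

Measure each reduced weight at the time of recording. The weight of a selected edge is at least its own reduced weight plus the reduced weights of all earlier recorded edges that meet it. Hence the selected matching has weight at least $\Lambda$. Extending it to a bijection $\psi$ shows that $\mathrm{st}(\varphi)\geqslant\Lambda$. ∎

### 3.2 Computation of the approximate solution

Let $X$ be the sample space of 4-wise independent signs on $I$ described in section 2.2. Identify both $I$ and $P$ with $\mathbb F_N$, and let $\Phi$ be the set of the $N(N-1)$ affine bijections. A uniform member of $\Phi$ sends any two distinct elements to a uniform ordered pair of distinct elements.

```
BEGIN (*QAP*)
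   List ← {π+, π-}, as given by theorem 1;
   FOR each frame F DO
      FOR each φ in Φ ∪ {STARS(F)} and each x in X DO
         compute the best response (ψ,y) to (φ,x);
         add to List the four solutions of lemma 3;
      OD
   OD
   OUTPUT the best solution in List;
END (*QAP*)
```

The algorithm is deterministic and polynomial. Let $S$ be the spread of its final list. Theorem 1 and lemma 3 give

$$R\leqslant S+2^{20}U^*,\qquad \mathrm{br}(\varphi,x)\leqslant2S\ \text{ for every pair }(\varphi,x)\text{ tried}.\tag{4}$$

**Lemma 5.** *Every frame satisfies $\mathrm{st}(\mathcal F)\leqslant16S$.*

**Proof.** For real numbers $z_u$, any index $u_0$ and uniform $x\in X$,
$$\mathbb E\Bigl|\sum_ux_uz_u\Bigr|\geqslant\Bigl|\mathbb E\,x_{u_0}\sum_ux_uz_u\Bigr|=|z_{u_0}|.$$
Hence $\mathbb E_x\,\mathrm{br}(\varphi,x)\geqslant\mathrm{st}(\varphi)$ for every $\varphi$. Apply this to the output of `STARS`, and use lemma 4 and (4). ∎

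### 3.3 Evaluation of the range of sparse instances

**Lemma 6.** *If the position graph or the location graph is $d$-degenerate, then $U^*\leqslant64\,dS$.*

**Proof.** Suppose first that the position graph is $d$-degenerate, and orient it with out-degrees at most $d$. Fix a frame $\mathcal F$ and bijections $\varphi,\psi$. If $b(u,v,\varphi u,\psi v)\ne0$, then some arc goes from a position of $v$ to a position of $u$, or conversely.

For each $v$, the first case occurs for at most $2d$ couples $u$. The absolute values of these terms therefore add up to at most $2d\,\mathrm{st}(\mathcal F)$. Likewise, the terms of the second kind add up to at most $2d$ times the star value of the mirror frame. Lemma 5 gives the bound.

For the location graph, argue in the same way with the arcs between $\varphi u$ and $\psi v$. ∎

### 3.4 Evaluation of the range of low-rank instances

For a matrix $M$ with rows $I$ and columns $P$, define

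$$K(M)=\max\Bigl\{\frac1N\sum_{u,g}t_{ug}|M_{ug}|\ :\ 0\leqslant t_{ug}\leqslant1,\ \sum_{u,g}t_{ug}^2\leqslant N\Bigr\}.$$

The next lemma is a limited-independence version of an inequality of Kwapień and Schütt [11], combined with the fourth moment method [4].

**Lemma 7.** *For independent uniform $\varphi\in\Phi$ and $x\in X$,*
$$\mathbb E\Bigl|\sum_ux_uM_{u,\varphi u}\Bigr|\geqslant K(M)/3.$$

**Proof.** Let $Z=\sum_ux_uM_{u,\varphi u}$ and $\sigma(\varphi)=(\sum_uM_{u,\varphi u}^2)^{1/2}$. By 4-wise independence, $\mathbb E_xZ^2=\sigma^2$ and $\mathbb E_xZ^4\leqslant3\sigma^4$. Hölder's inequality $\mathbb E Z^2\leqslant(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ gives $\mathbb E_x|Z|\geqslant\sigma/\sqrt3$.

Let $t$ attain $K(M)$, and put $D(\varphi)=\sum_ut_{u,\varphi u}^2$. For all $u$ and $g$,
$$\mathbb E[D\mid\varphi u=g]\leqslant1+\frac N{N-1}\leqslant3.$$
By the Cauchy–Schwarz inequality, $\sigma\sqrt D\geqslant\sum_ut_{u,\varphi u}|M_{u,\varphi u}|$. Using Jensen's inequality, we obtain
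$$\mathbb E\,\sigma\geqslant\frac1N\sum_{u,g:\ t_{ug}>0}t_{ug}|M_{ug}|\;\mathbb E[D^{-1/2}\mid\varphi u=g]\geqslant\frac{K(M)}{\sqrt3}.\qquad∎$$

We now compare $K(M)$ with an arbitrary assignment. A few rows must be excluded, and it is essential that they depend only on a space containing the columns of $M$.

**Lemma 8.** *Let $E\subseteq\mathbb R^I$ be a subspace of dimension at most $k$, where $k\geqslant1$. There is a set $H\subseteq I$ with $|H|\leqslant k\sqrt N$ such that, for every matrix $M$ with all columns in $E$ and every bijection $\varphi$,*
$$\sum_{u\notin H}|M_{u,\varphi u}|\leqslant2k\sqrt N\,K(M).$$

**Proof.** View each $u\in I$ as the linear form $z\mapsto z_u$ on $E$. Every family of such forms has a subfamily of at most $k$ forms of which each member is a linear combination with coefficients in $[-1,1]$. Indeed, choose within the family a basis of its span with maximum absolute determinant, and apply Cramer's rule. (This is a barycentric spanner in the sense of [2].)

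Remove such a subfamily from $I$, then another from what remains, and so on, $\sqrt N$ times. A subfamily may be empty if all remaining forms are zero. Let $H$ be the union of the removed subfamilies. For $z\in E$ and $u\notin H$, the number $|z_u|$ is at most the sum of the $|z_{u'}|$ over any one subfamily. Averaging gives

$$|z_u|\leqslant\frac1{\sqrt N}\sum_{u'\in H}|z_{u'}|.\tag{5}$$

We may assume $H\ne I$. Write $K=K(M)$ and $m_g=\max_{u\notin H}|M_{ug}|$. Let $C$ consist of $\sqrt N$ columns with the largest $m_g$.

The set $H\times C$ has at most $kN$ entries. Taking $t=1/\sqrt k$ on it and $t=0$ elsewhere shows that $\sum_{H\times C}|M_{ug}|\leqslant\sqrt k\,NK$. By (5) and the choice of $C$,

$$\sum_{g\in C}m_g\leqslant\sqrt{kN}\,K,\qquad m_g\leqslant\sqrt k\,K\ \text{ for }g\notin C.\tag{6}$$

Let $M^\circ$ be obtained from $M$ by setting the rows in $H$ and the columns in $C$ to zero, and let $F$ be its Frobenius norm. We claim that $F\leqslant\sqrt{kN}\,K$. Otherwise, (6) shows that $t_{ug}=\sqrt N|M^\circ_{ug}|/F$ is feasible in the definition of $K$. This gives $K\geqslant F/\sqrt N>\sqrt k\,K$, a contradiction.

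The sum $\sum_u|M^\circ_{u,\varphi u}|$ is the inner product of $M^\circ$ with a signed permutation matrix. It is therefore at most the sum of the singular values of $M^\circ$. Since $M^\circ$ has rank at most $k$, this is at most $\sqrt k\,F\leqslant k\sqrt N\,K$. By (6), the terms with $u\notin H$ and $\varphi u\in C$ contribute at most a further $\sqrt{kN}\,K$. ∎

**Lemma 9.** *If the instance has rank at most $r$, where $r\geqslant1$, then $U^*\leqslant112\,r\sqrt n\,S$.*

**Proof.** Fix a frame $\mathcal F$ and let $k=2r$. The array $s$ is a sum of $k$ products of a function of $(i,j)$ and a function of $(p,q)$. By (1),
$$b(u,v,g,h)=\sum_{t=1}^k\tilde A^t_{uv}\tilde B^t_{gh}$$
for suitable matrices, which vanish on dummy elements.

For $v\in J$, let $E_v$ be the span of the $k$ vectors $(\tilde A^t_{uv})_{u\in I}$, and let $H_v$ be the set given by lemma 8. For every $h$, the matrix $M^{vh}=(b(u,v,g,h))_{u,g}$ has its columns in $E_v$.

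Let $\varphi^*,\psi^*$ attain $U(\mathcal F)$. By lemma 5, the terms with $u\in H_v$ contribute at most $k\sqrt N\,\mathrm{st}(\mathcal F)\leqslant16k\sqrt N\,S$. By lemmata 8 and 7, the other terms contribute at most

$$\begin{aligned}2k\sqrt N\sum_vK(M^{v,\psi^*v})&\leqslant6k\sqrt N\;\mathbb E_{\varphi,x}\sum_v\Bigl|\sum_ux_ub(u,v,\varphi u,\psi^*v)\Bigr|\\&\leqslant6k\sqrt N\;\mathbb E_{\varphi,x}\,\mathrm{br}(\varphi,x).\end{aligned}$$

By (4), this is at most $12k\sqrt N\,S$. Hence $U(\mathcal F)\leqslant28k\sqrt N\,S\leqslant112\,r\sqrt n\,S$. ∎

Substituting lemma 6 or lemma 9 into (4), and applying lemma 1, proves our main result.

**Theorem 2.** *Let $r,d\geqslant1$. For both min_QAP and max_QAP, the deterministic polynomial algorithm* `QAP` *achieves differential ratio at least*

1. *$2^{-27}/(r\sqrt n)$ on instances of rank at most $r$, and in particular $\Omega(1/\sqrt n)$ on all instances in matrix form;*
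2. *$2^{-27}/d$ on instances in general form whose position graph or location graph is $d$-degenerate.*

The algorithm does not need to know $r$, $d$ or a decomposition of $c$.

Forests are 1-degenerate and planar graphs are 5-degenerate. Taking for $A$ the adjacency matrix of such a graph gives the following.

**Corollary 1.** *Given a forest or a planar graph $G$ on $n$ vertices, and arbitrary rational edge-distances on $K_n$, the problems of finding a shortest and a longest copy of $G$ in $K_n$ are approximable within a constant differential ratio.*

Theorem 2 also has consequences for the standard ratio. The first statement below recovers the bound of [14]. The second improves the factor of [3], in the case of matrices, from order $n$ to order $\sqrt n$.

**Corollary 2.** *In matrix form, max_QAP is approximable within standard ratio $\Omega(1/\sqrt n)$ whenever all solutions have nonnegative value. For arbitrary signs, $\max_\pi|f(\pi)|$ is approximable within a factor $O(\sqrt n)$.*

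**Proof.** Let $\delta=2^{-27}/\sqrt n$, so that $S\geqslant\delta R$. If $\omega\geqslant0$, the output has value at least $\delta\beta+(1-\delta)\omega\geqslant\delta\beta$. In general, let $m$ be the largest value of $|f|$ on the list. Then $S\leqslant2m$, so $\max|f|\leqslant m+R\leqslant3m/\delta$. ∎

### 3.5 Limits on the ratios

We use the following result of Lee and Manurangsi [13]. Consider the problem of satisfying a maximum number of binary constraints, over an arbitrarily large alphabet, when each variable occurs in at most $d$ constraints. For sufficiently large $d$, it is **NP**-hard under randomized reductions to approximate this problem within a factor $d/3-o(d)$.

**Theorem 3.** *Let $\epsilon>0$ and let $d$ be a sufficiently large constant. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, min_QAP and max_QAP in general form are not approximable within differential ratio $(3+\epsilon)/d$, even when the position graph has maximum degree at most $d$.*

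**Proof.** Take such a system of constraints, with variables $1,\dots,m$ and alphabet $\Sigma$. The locations are the $n=m|\Sigma|$ pairs $(i,a)$. The positions are the variables together with $n-m$ additional positions. For variables $i<j$, let $c(i,j,(i,a),(j,a'))$ be the number of constraints on $i,j$ satisfied by the labels $a,a'$. All other coefficients are zero.

Every labeling extends to a solution of the same value. Conversely, every solution $\pi$ yields a labeling satisfying at least $f(\pi)$ constraints: give $i$ the label $a$ if $\pi i=(i,a)$, and any label otherwise. Since $f\geqslant0$, differential ratio $\delta$ for max_QAP gives standard ratio $\delta$ for the constraint problem. Negating $f$ gives the result for min_QAP. ∎

For the matrix form, consider the following detection problem. One observes two symmetric matrices $A,B$ with zero diagonals and $\pm1$ entries elsewhere, that is, two graphs.

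- In the *independent model*, all entries above the diagonals are independent and uniform.
- In the *$\rho$-correlated model*, there is a hidden uniform permutation $\pi^*$. Given $\pi^*$, the pairs $(A_{ij},B_{\pi^*i,\pi^*j})$, $i<j$, are independent, with uniform marginals and correlation $\rho$.

We know of no polynomial algorithm that distinguishes the models when $\rho\to0$. Ding, Du and Li [7] give evidence, based on low-degree polynomials, that none exists.

**Proposition 1.** *Suppose that max_QAP in matrix form is approximable in polynomial time within differential ratio $\delta=\delta(n)$. If $13\,\delta^{-1}\sqrt{(\ln n)/n}\leqslant\rho\leqslant1$, then the two models can be distinguished in polynomial time with error probability $o(1)$.*

**Proof.** Take $f(\pi)=\sum_{i<j}A_{ij}B_{\pi i,\pi j}$, $m=\binom n2$ and $t=3n^{3/2}\sqrt{\ln n}$. Condition on $\pi^*$, viewing the independent model as the case $\rho=0$.

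For fixed $\pi$, the value $f(\pi)$ is a function of $m$ independent pairs, and changing one pair changes it by at most 4. The bounded differences inequality [15] gives
$$\Pr\bigl[|f(\pi)-\mathbb Ef(\pi)|>t\bigr]\leqslant2e^{-t^2/(8m)}\leqslant2n^{-9n/4}.$$
With probability $1-o(1)$, all $n!$ values are therefore within $t$ of their means.

In the independent model, every value is then at most $t$. In the correlated model, all means are nonnegative and $\mathbb Ef(\pi^*)=\rho m$. Thus $\omega\geqslant-t$ and $\beta\geqslant\rho m-t$, and the algorithm returns a value of at least $\delta\rho m-t$. This exceeds $t$ for $n>13$. Comparing the returned value with $t$ distinguishes the models. ∎

In particular, ratio $n^{-1/2+\epsilon}$ would detect correlation $n^{-\epsilon/2}$. Any improvement of theorem 2 in matrix form by a factor growing faster than $\sqrt{\log n}$ would detect some correlation tending to zero.

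## 4 Explicit ratios for variants of the traveling salesman problem

When degrees are bounded, a direct argument gives better constants for small degrees and allows costs of higher order. Let
$$f(\pi)=\sum_tf_t(\pi|_{Y_t}),$$
where each $Y_t$ is a set of positions and each $f_t$ is given by a table. Let $\Gamma(i)$ be the union of $\{i\}$ and of all the sets $Y_t$ containing $i$.

**Theorem 4.** *Fix $\Delta$. On instances with $|\Gamma(i)|\leqslant\Delta+1$ for all $i$, minimizing and maximizing $f$ are approximable in polynomial time within differential ratio $1/(12(\Delta+1)^2)$.*

**Proof.** A *move* is a pair of positions $\{i,j\}$ together with an injective assignment of locations to $\Gamma(i)\cup\Gamma(j)$. Its *gain* is the absolute change in $f$ when the locations of $i$ and $j$ are exchanged. The gain does not depend on the rest of the solution. There are $n^{O(\Delta)}$ moves. Two moves *conflict* if their assignments share a position or a location.

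Scan the moves by decreasing gain, keeping each move that conflicts with no move already kept. The kept assignments extend to a common solution. No term of $f$ is affected by two kept exchanges. Put every kept pair in its more expensive state, and then in its cheaper state. The spread of these two solutions is the total kept gain.

Every permutation is a product of two involutions, since a cyclic rotation is a product of two reflections. Applying this to the permutation that leads from a worst solution to a best one, we find a solution and a set of disjoint transpositions that change its value by at least $R/2$. Perform these transpositions one at a time. They define *reference moves* of total gain at least $R/2$.

A position $i$ belongs to a reference move only if the exchanged pair meets $\Gamma(i)$, so it belongs to at most $\Delta+1$ of them. A location occupies at most two positions during the process, so it belongs to at most $2(\Delta+1)$ of them. A kept move has at most $2(\Delta+1)$ positions and as many locations. It therefore conflicts with at most $6(\Delta+1)^2$ reference moves.

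Every reference move conflicts with a kept move of at least the same gain, possibly itself. The total kept gain is thus at least $R/(12(\Delta+1)^2)$, and lemma 1 applies. ∎

Let the positions be the successive steps of a tour. In the *time-dependent* TSP, the cost of an arc also depends on the step at which it is used, and one can take $\Delta=2$. The *minimum latency* problem, which minimizes the sum of the arrival times from a depot, also has $\Delta=2$. In the *quadratic* TSP, costs are attached to triples of consecutive cities, and one can take $\Delta=4$.

**Corollary 3.** *With arbitrary rational, possibly asymmetric costs, the time-dependent TSP and the minimum latency problem are approximable within differential ratio $1/108$, and the quadratic TSP within differential ratio $1/300$.*
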